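\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pop}{P^{op}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Adjoint Codes for Finite-Time State Secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor reports the state of a linear Gaussian plant to a user over a packet-dropping channel with reliable public acknowledgments, and an eavesdropper overhears some of the packets. Known linear codes make the eavesdropper's error approach the open-loop prediction error, or diverge, once she misses one packet that the user receives. These guarantees are asymptotic and exclude eigenvalues at zero and on the unit circle. We mask each packet with the state of an adjoint system instead. For state measurements and positive definite covariances, this gives the same guarantees for every system matrix, with packets of the state dimension $n$. If the system matrix is invertible, then from the missed packet onward the eavesdropper's error covariance is exactly the largest allowed by any code that the user can decode, provided that the preceding packet was not lost by both receivers. A variant that sends $2n$ numbers after each loss at the user attains this optimum on every realization of the channel. Among linear codes, both invertibility and these packet sizes are necessary. For output measurements and time-varying plants with positive definite process noise, packets of size $2n$ attain the optimum within any factor $1-\epsilon$.
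\end{abstract}

\section{Introduction}\label{sec:intro}
We consider a sensor that streams the state of a dynamical system to an authorized user over a wireless link. A passive eavesdropper listens to the same link, and both receivers lose packets. The sensor and the user share no key. We ask how large the eavesdropper's error about the current state can be made, at each time, if the user must recover the state exactly from every packet that reaches it.

Encryption addresses eavesdropping through keys or computational assumptions. Wiretap coding~\cite{wyner} uses the statistics of the channel instead. On erasure channels with public feedback, packets that the eavesdropper misses can serve as key material~\cite{czap}. A survey of defenses for state estimation is given in~\cite{survey}.

The closest work is that of Tsiamis, Gatsis and Pappas on State-Secrecy Codes~\cite{journal,stable,source}. These codes send $x_k-L^{k-t}x_t$, where $x_t$ is the last state acknowledged by the user. They need no channel statistics, only one \emph{critical event}: a packet that the user receives and the eavesdropper misses. Theorem~1 of~\cite{source} gives a matrix $L$ for which the eavesdropper's minimum mean square error (mmse) then diverges on the unstable states and converges to the open-loop value on the stable ones. That theorem assumes that the system matrix $A$ is invertible and has no eigenvalue on the unit circle. For the excluded cases, the discussion in~\cite{source} anticipates only approximate secrecy at zero eigenvalues and a need for infinitely many critical events on the unit circle. The theorem is also asymptotic. For a scalar plant with pole $a>1$, the error after a single missed packet is eventually only a fraction $1-a^{-2}$ of the best possible (Section~\ref{sec:example}).

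In this paper we replace the weighted past state by a mask that follows the adjoint dynamics $(A')^{-1}$. For invertible $A$, all packets sent after a critical event are then independent of the current state, although the sensor does not know when that event took place. The results are as follows. The first three concern the model of~\cite{source}, with state measurements and positive definite covariances.
\begin{itemize}
\item With packets in $\R^n$, one critical event yields perfect secrecy in the sense of~\cite{source} for \emph{every} $A$. Moreover, at every later time the eavesdropper's covariance is at least that of open-loop prediction from the state just before the event. This bound is exact for invertible $A$ and holds up to any prescribed tolerance otherwise (Theorem~\ref{thm:main}).
\item For invertible $A$, a variant with packets of size $n$ or $2n$ maximizes the eavesdropper's covariance at all those times and on all channel realizations (Theorem~\ref{thm:all}). The maximum is over all codes that the user can decode, including nonlinear and randomized ones (Proposition~\ref{prop:converse}).
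\item Among linear codes, the exact bounds require invertible $A$, the first code is essentially unique, and the second has the smallest possible packets (Theorem~\ref{thm:nec}).
\item With packets of size $2n$, the optimum is approached for output measurements and time-varying plants. The loss is an arbitrarily small factor when the process noise is positive definite (Theorem~\ref{thm:out}).
\end{itemize}

Output measurements were treated in~\cite{journal} for unstable plants, where the trace of the eavesdropper's covariance is shown to diverge. Other work withholds measurements~\cite{withhold,leong}, handles forged acknowledgments~\cite{lucke}, or replaces acknowledgments by a prearranged schedule~\cite{kennedy}. Hu et al.~\cite{hu} obtain divergence in prescribed directions, including marginally stable ones, by repeatedly encrypting part of the measurement with a shared key. To our knowledge, no earlier linear code has been shown to attain the finite-time optimum after a single critical event.

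\section{Problem formulation}\label{sec:form}
The architecture is that of~\cite{source}, without the restrictions on the spectrum of $A$.

\subsection{Dynamical system model}
The state $x_k\in\R^n$ obeys
\begin{equation}\label{eq:sys}
x_k=Ax_{k-1}+w_k,\qquad k\ge0,\qquad x_{-1}=0 .
\end{equation}
The vectors $w_k$ are independent, zero-mean and Gaussian, with covariance $Q_0=\Sigma_0$ for the initial state $w_0=x_0$ and $Q_k=Q$ for $k\ge1$. All parameters are public. A prime denotes transposition, $\succeq$ is the positive semidefinite order, and $\rho(A)$ is the spectral radius.

\begin{assumption}\label{ass}
$Q\succ0$ and $\Sigma_0\succ0$. The matrix $A$ is arbitrary.
\end{assumption}
This assumption is in force everywhere except in Theorem~\ref{thm:out}.

\subsection{Channel model}
At time $k$ the sensor sends a real vector $z_k$. As in~\cite{source}, there is no quantization and no power constraint. The user receives $z_k$ if $\gamma_{u,k}=1$, and the eavesdropper intercepts it if $\gamma_k=1$. Otherwise the respective indicator is $0$ and that receiver sees an erasure. The indicators have an arbitrary joint law and are independent of the plant and of any randomness used by the sensor. Acknowledgments reveal $\gamma_{u,k}$ to the sensor and to the eavesdropper. The sensor never learns $\gamma_k$.

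A \emph{code} is a sequence of maps
\[
z_k=f_k(x_{0:k},r,\gamma_{u,0:k-1})\in\R^{p_k}.
\]
Here $r$ is randomness private to the sensor and independent of the plant, and the size $p_k$ may depend on $\gamma_{u,0:k-1}$. The code is \emph{linear} if $r$ is a sequence of independent standard Gaussian variables and, for each fixed $\gamma_{u,0:k-1}$, the packet is linear in $x_{0:k}$ and finitely many entries of $r$. The code is \emph{lossless} if, for every fixed $\gamma_{u,0:k}$ with $\gamma_{u,k}=1$, the state $x_k$ is almost surely a function of the packets that the user has received up to time $k$.

\subsection{MMSE estimation}
The eavesdropper knows the code. Her information $\I_k$ consists of $\gamma_{u,0:k}$, $\gamma_{0:k}$ and the packets intercepted up to time $k$. Her estimate and error covariance are
\[
\hat x_k=\E\{x_k\mid\I_k\},\qquad P_k=\Cov(x_k\mid\I_k).
\]
We call a value of $(\gamma_{u,k},\gamma_k)_{k\ge0}$ an \emph{outcome sequence}. The outcomes up to time $k$ belong to $\I_k$ and are independent of the plant and of $r$. We may therefore compute $\hat x_k$ and $P_k$ with the outcome sequence held fixed, and all expectations below are understood in this way. For a linear code all variables are then jointly Gaussian, and $P_k$ depends only on the outcome sequence.

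\subsection{Problem}
For $-1\le j\le k$, the error of open-loop prediction from $x_j$ and its covariance are
\begin{equation}\label{eq:open}
d_{k|j}=x_k-A^{k-j}x_j=\sum_{i=j+1}^kA^{k-i}w_i,\qquad
\Pop_{k|j}=\sum_{i=j+1}^kA^{k-i}Q_i(A')^{k-i}.
\end{equation}
In particular, $\Pop_k:=\Pop_{k|-1}=\Cov(x_k)$. To state the secrecy notion of~\cite{source}, take coordinates in which $A=\operatorname{diag}(A_u,A_s)$. The eigenvalues of $A_u\in\R^{n_u\times n_u}$ have modulus at least one, and those of $A_s$ have modulus less than one. Thus marginally stable states are held to the same requirement as unstable ones.

\begin{definition}[Perfect secrecy~\cite{source}]\label{def:perfect}
A code achieves perfect secrecy if, almost surely:
\begin{enumerate}[(i)]
\item the user recovers $x_k$ whenever $\gamma_{u,k}=1$;
\item $[P_k]_{ii}\to\infty$ for $i\le n_u$;
\item $[P_k-\Pop_k]_{ii}\to0$ for $i>n_u$.
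\end{enumerate}
\end{definition}
We seek lossless linear codes that achieve perfect secrecy for every $A$ and that also make $P_k$ as large as possible at each finite $k$.

\section{Coding scheme}\label{sec:code}
We first determine what no code can hide, and then construct codes that meet this limit. All proofs are in the Appendix.

\begin{definition}[Critical event~\cite{journal,source}]
Time $k$ is critical if $\gamma_{u,k}=1$ and $\gamma_k=0$.
\end{definition}
Let $k_0$ be the first critical time. Statements about $k\ge k_0$ refer to outcome sequences that have one. Define
\[
\sigma=\max\{j<k_0:\gamma_j=1\},\qquad t_k=\max\{t<k:\gamma_{u,t}=1\},
\]
where the maximum of the empty set is $-1$. So $\sigma$ is the last interception before $k_0$, and the \emph{reference time} $t_k$ is the user's last reception before $k$. We have $\sigma=k_0-1$ unless both receivers lost packet $k_0-1$.

Before $k_0$ the eavesdropper holds every packet that the user holds, so she can run the user's decoder. This gives the following limit.

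\begin{proposition}[Converse]\label{prop:converse}
For every lossless code, linear or not, and every outcome sequence, $x_\sigma$ is a function of the packets intercepted up to time $\sigma$, and
\begin{equation}\label{eq:converse}
\E\{P_k\}\preceq\Pop_{k|\sigma},\qquad k\ge k_0 .
\end{equation}
\end{proposition}
We say that a lossless code is \emph{optimal} on an outcome sequence if $P_k=\Pop_{k|\sigma}$ for all $k\ge k_0$. The eavesdropper then does no better than if her receiver had been switched off at time $k_0$.

Our code uses invertible matrices $B_k$, $k\ge1$, and tolerances $\epsilon_k$, $k\ge0$. \emph{If $A$ is invertible, we take $B_k=A$ and $\epsilon_k=0$.} If $A$ is singular, the designer picks any positive tolerances. Let $\Pi$ be the projection onto $\ker A^n$ along $\operatorname{im}A^n$, and set
\begin{equation}\label{eq:B}
B_k=A+\delta_k\Pi,\qquad V_k=B_kV_{k-1}B_k'+Q,\qquad V_0=\Sigma_0,
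\end{equation}
where the numbers $\delta_k>0$ are chosen one after another so that
\begin{equation}\label{eq:delta}
n^2\delta_k^2\,\|A^l\|^2\tr(\Pi V_{k-1}\Pi')\le\epsilon_{k+l},\qquad l=0,\dots,n-1 .
\end{equation}
This is possible because $V_{k-1}$ does not depend on $\delta_k$. Each $B_k$ is invertible: it equals $A$ on $\operatorname{im}A^n$, and it is $\delta_kI$ plus a nilpotent map on $\ker A^n$. A fixed perturbation of the zero eigenvalues was suggested in~\cite{source}. Here the perturbation may vanish with time.

\begin{definition}[Adjoint code]\label{def:code}
Starting from $\mu_0=0$ and $\Gamma_0=\Sigma_0$, the sensor sends $z_k\in\R^n$ given by
\begin{align}
z_k&=x_k-A^{k-t_k}x_{t_k}-\Gamma_k\mu_k,\label{eq:z}\\
\mu_{k+1}&=(B_{k+1}')^{-1}\bigl(\mu_k+\gamma_{u,k}Q_k^{-1}z_k\bigr),\label{eq:mu}\\
\Gamma_{k+1}&=Q+(1-\gamma_{u,k})A\Gamma_kB_{k+1}'.\label{eq:Gamma}
\end{align}
\end{definition}
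Algorithm~\ref{alg} implements the code. It is deterministic, and for invertible $A$ it needs no decomposition into stable and unstable parts. In that case $\Gamma_k=\Pop_{k|t_k}$ is the user's prediction covariance.

\begin{theorem}[Finite-time secrecy]\label{thm:main}
Consider system~\eqref{eq:sys} under Assumption~\ref{ass}. The adjoint code is lossless and has the following properties.
\begin{enumerate}[a)]
\item For every outcome sequence,
\begin{equation}\label{eq:main}
\Pop_{k|k_0-1}-\epsilon_kI\ \preceq\ P_k\ \preceq\ \Pop_{k|\sigma},\qquad k\ge k_0 .
\end{equation}
In particular, if $A$ is invertible, the code is optimal on every outcome sequence with $\sigma=k_0-1$.
\item If $\epsilon_k\to0$ and a critical event occurs with probability one, the code achieves perfect secrecy.
\item If, in addition to the hypotheses of b), $\rho(A)\le1$, then almost surely
\[
(\Pop_k)^{-1/2}P_k(\Pop_k)^{-1/2}\to I .
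\]
\end{enumerate}
\end{theorem}

\begin{algorithm}[t]
\caption{Adjoint code}\label{alg}
\begin{algorithmic}[1]
\State $s\gets0$, $\mu\gets0$, $\Gamma\gets\Sigma_0$
\For{$k=0,1,\dots$}
\State Send $z_k=x_k-s-\Gamma\mu$ \Comment{the user decodes $x_k=z_k+s+\Gamma\mu$}
\If{$\gamma_{u,k}=1$}
\State $s\gets x_k$, $\mu\gets\mu+Q_k^{-1}z_k$, $\Gamma\gets0$
\EndIf
\State $s\gets As$, $\mu\gets(B_{k+1}')^{-1}\mu$, $\Gamma\gets A\Gamma B_{k+1}'+Q$
\EndFor
\end{algorithmic}
\end{algorithm}

Part b) is the conclusion of~\cite[Theorem~1]{source}, with the same packet size and channel condition, and with no condition on $A$. Part c) shows that, when no eigenvalue lies outside the unit circle, one critical event eventually restores the full open-loop covariance in every direction.

If both receivers lose the packets just before $k_0$, the two sides of~\eqref{eq:main} differ. To close this gap we also deliver the most recent noise sample. For invertible $A$, the \emph{extended code} is
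\begin{equation}\label{eq:ext}
z_k=\begin{bmatrix}d_{k|t_k}\\ w_k\end{bmatrix}-\begin{bmatrix}\Pop_{k|t_k}\\ Q_k\end{bmatrix}\nu_k,
\qquad \nu_k=(A')^{-(k-t_k)}Q_{t_k}^{-1}w_{t_k},
\end{equation}
with $\nu_k=0$ if $t_k=-1$. The sensor knows $w_k=x_k-Ax_{k-1}$. When $t_k=k-1$ the two halves of $z_k$ coincide, and only one is sent. Hence $p_k=2n$ directly after a loss at the user, and $p_k=n$ at all other times.

\begin{theorem}[Optimality on every outcome sequence]\label{thm:all}
Let Assumption~\ref{ass} hold and let $A$ be invertible. The extended code is lossless, and for every outcome sequence
\[
\hat x_k=A^{k-\sigma}x_\sigma,\qquad P_k=\Pop_{k|\sigma},\qquad k\ge k_0 .
\]
\end{theorem}

The next theorem shows that the tolerance for singular $A$ and the larger packets cannot be avoided by a better linear design.

\begin{theorem}[Necessity]\label{thm:nec}
Under Assumption~\ref{ass}, suppose that a lossless linear code satisfies $P_k\succeq\Pop_{k|k_0-1}$ for all outcome sequences and all $k\ge k_0$.
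\begin{enumerate}[a)]
\item The matrix $A$ is invertible.
\item If all packets are in $\R^n$, then each packet equals that of the adjoint code multiplied by an invertible matrix, which may depend on $k$ and $\gamma_{u,0:k-1}$.
\item If the code is optimal on every outcome sequence, then $p_k\ge n$ always, and $p_k\ge2n$ whenever $k\ge1$ and $\gamma_{u,k-1}=0$.
\end{enumerate}
\end{theorem}
Some restriction such as linearity is needed for a bound on $p_k$, since an arbitrary measurable map can store several real numbers in one.

Theorem~\ref{thm:main} rests on two lemmas about the auxiliary process
\begin{equation}\label{eq:xi}
\xi_{k_0}=w_{k_0},\qquad \xi_k=B_k\xi_{k-1}+w_k,\quad k>k_0 .
\end{equation}
For invertible $A$ it equals $d_{k|k_0-1}$, the part of the state generated from the critical time onward.

\begin{lemma}[Independence]\label{lem:indep}
Under the adjoint code, for every $k\ge k_0$, the vector $\xi_k$ is independent of the collection formed by $x_{k_0-1}$ and all packets $z_j$ with $j\le k$, $j\ne k_0$.
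\end{lemma}

\begin{lemma}[Approximation]\label{lem:approx}
For every $k\ge k_0$, $\Cov(\xi_k-d_{k|k_0-1})\preceq\epsilon_kI$.
\end{lemma}

\begin{remark}[Adjoint dynamics]\normalfont
The proof of Lemma~\ref{lem:indep} tracks the identity $\Cov(\mu_k,\xi_k)=I$. A reception by the user creates it, through the term $Q_k^{-1}z_k$ in~\eqref{eq:mu}. The adjoint dynamics preserve it, and later receptions do not disturb it. The identity therefore holds for all candidate values of $k_0$ at once, which is why the sensor need not know $k_0$.
\end{remark}

\begin{remark}[Relation to the conjugate process]\normalfont
If $A$ is invertible and the user loses nothing, both codes reduce to
\[
z_k=w_k-Q(A')^{-1}Q_{k-1}^{-1}w_{k-1},\qquad k\ge1 .
\]
Then $-A'Q^{-1}z_k$ is the block with index $k-1$ of $\Cov(x_{0:k})^{-1}x_{0:k}$. This is the conjugate process of the theory of Gaussian reciprocal processes, and its orthogonality to all states other than $x_{k-1}$ is classical~\cite{levy}. Our contribution is its use as a secrecy code, together with constructions that keep the required orthogonality under arbitrary packet losses.
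\end{remark}

\section{Extensions and Discussion}\label{sec:ext}
\noindent\textbf{Output measurements and time-varying plants.}
Consider
\begin{equation}\label{eq:gen}
x_k=A_kx_{k-1}+w_k,\qquad y_k=C_kx_k+v_k,\qquad x_{-1}=0,
\end{equation}
where all $w_k$ and $v_k$ are independent, zero-mean and Gaussian, with arbitrary covariances $Q_k\succeq0$ and $R_k\succeq0$. The matrices $A_k$ and $C_k$ are public and may depend on $\gamma_{u,0:k-1}$. The sensor now encodes $y_{0:k}$. Following~\cite{journal}, we call a code lossless if the user recovers the local Kalman estimate $\bar x_k=\E\{x_k\mid y_{0:k}\}$ at each reception. The benchmark becomes $\Pop_{k|j}=\Cov(x_k\mid y_{0:j})$, which agrees with~\eqref{eq:open} for system~\eqref{eq:sys} with $y_k=x_k$. Write $\Phi_{k,j}=A_k\cdots A_{j+1}$ and $\Phi_{k,k}=I$.

\begin{theorem}[General plants]\label{thm:out}
For system~\eqref{eq:gen}, every lossless code satisfies~\eqref{eq:converse}. For every positive sequence $(\epsilon_j)$ there is a lossless linear code, with private randomness and packets in $\R^{2n}$, such that for every outcome sequence
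\begin{equation}\label{eq:out}
0\preceq\Pop_{k|\sigma}-P_k\preceq\sum_{j=k_0}^k\epsilon_j\Phi_{k,j}\Phi_{k,j}',\qquad k\ge k_0 .
\end{equation}
If all $Q_j\succ0$ and $\epsilon_j\le\epsilon\,\lambda_{\min}(Q_j)$ with $0<\epsilon<1$, then $P_k\succeq(1-\epsilon)\Pop_{k|\sigma}$ for all $k\ge k_0$. If moreover the state obeys~\eqref{eq:sys} and $\epsilon_j\to0$, then one critical event implies (ii) and (iii) of Definition~\ref{def:perfect}.
\end{theorem}
The code is given explicitly in~\eqref{eq:gencode}. No detectability condition is needed.

\medskip\noindent\textbf{Closed loops and past states.}
Theorem~\ref{thm:out} allows singular $A_k$ and $Q_k$, so the additive bound~\eqref{eq:out} applies to augmented states. One example is a plant with state measurements and a linear controller at the user, whose inputs the eavesdropper does not observe. The sensor can reproduce the controller's state, and the joint dynamics switch with $\gamma_{u,k-1}$. Another example is a window $(x_k,\dots,x_{k-D})$ of fixed length. In both cases the packet has twice the dimension of the augmented state. We make no claim about secrecy of the entire past trajectory.

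\medskip\noindent\textbf{Size of the gains.}
The masks involve inverses of $A$ or $B_k$. Small tolerances, nearly singular dynamics or frequent losses at the user can therefore produce packets of large magnitude. This is costless in the present model, but it would matter under quantization or a power constraint.

\section{Numerical example}\label{sec:example}
We compare the codes on a scalar plant with $A=a\ne0$ and $Q=\Sigma_0=1$, where the errors have closed forms. Suppose that the user receives every packet and the eavesdropper misses only packet $k_0$. Put $m=k-k_0$. By Theorem~\ref{thm:main}, the adjoint code gives the optimal value
\[
P_k=1+a^2+\dots+a^{2m}.
\]
Under a code $z_k=x_k-Lx_{k-1}$, the eavesdropper's only unknown is $\theta=w_{k_0}$. Up to known terms, $x_{k_0+i}=L^i\theta$ and $w_{k_0+i+1}=(L-a)L^i\theta$. Substitution in the Gaussian density of the noise gives
\[
P_k=\frac{L^{2m}}{1+(L-a)^2\sum_{i=0}^{m-1}L^{2i}} .
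\]
The code of~\cite{source} has $L=1/a$ for $|a|<1$, so $P_k=1/(1-a^2+a^{2m+2})$. It has $L=a$ for $|a|>1$, a choice also suggested there for $|a|=1$, so $P_k=a^{2m}$. At $m=20$ the values are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$a$&$0.9$&$0.99$&$1$&$1.01$&$1.2$\\\hline
Code of~\cite{source}&$4.95$&$1.48$&$1$&$1.49$&$1470$\\
Adjoint code&$5.20$&$17.3$&$21$&$25.8$&$4808$
\end{tabular}
\end{center}
The gap is largest near the unit circle. As $m\to\infty$, the ratio of the first row to the second tends to $1-a^{-2}$ for $|a|\ge1$.

When $\sigma<k_0-1$, the adjoint code still satisfies~\eqref{eq:main}, but it need not dominate the code of~\cite{source}. Take $a=2$, $\gamma_{u,0:2}=(0,1,1)$ and $\gamma_{0:2}=(0,0,1)$. The code of~\cite{source} reveals $w_2$ and gives $P_2=20$. The adjoint code reveals $w_2-x_1/2$ and gives $P_2=125/9$. The extended code gives the optimum, $P_2=21$.

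\section{Conclusion}
With state measurements and positive definite covariances, one critical event suffices for perfect secrecy of every linear Gaussian plant, with no increase in packet size. If the dynamics are invertible, a linear code can make everything intercepted after that event useless for estimating the current state, and we have found the smallest linear packets with which this is possible. It remains open how much of this survives quantization or a power constraint, and what linear packets of size $n$ can achieve on average when joint losses are frequent.

\section*{Appendix}
For linear codes all variables are zero-mean and jointly Gaussian. Hence uncorrelated collections are independent, conditional expectations are linear, and further conditioning can only decrease a conditional covariance. We write $\Cov(X,Y)=\E\{XY'\}$.

\subsection*{A Gaussian estimation lemma}
\begin{lemma}\label{lem:gauss}
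Let $X,\xi,Z$ be zero-mean and jointly Gaussian, with $\xi$ independent of $Z$. Then
\[
\Cov(X)-\Cov(X\mid Z)=\Cov(\E\{X\mid Z\})\preceq\Cov(X-\xi).
\]
\end{lemma}
\textit{Proof.} The equality is the law of total covariance. Since $\E\{\xi\mid Z\}=0$, we have $\E\{X\mid Z\}=\E\{X-\xi\mid Z\}$. The same law applied to $X-\xi$ gives the inequality. \done

\subsection*{Proof of Proposition~\ref{prop:converse}}
If $\sigma=-1$, then $x_\sigma=0$ is known. Let $\sigma\ge0$. No time before $\sigma$ is critical, so the eavesdropper holds every packet that the user received before $\sigma$. She also holds $z_\sigma$. Neither these packets nor $x_\sigma$ depend on $\gamma_{u,\sigma}$. She therefore obtains $x_\sigma$ from the user's decoder for the history $(\gamma_{u,0:\sigma-1},1)$. The estimator $A^{k-\sigma}x_\sigma$ is thus available to her, and its error covariance is $\Pop_{k|\sigma}$. The conditional mean minimizes the mean square error matrix, which proves~\eqref{eq:converse}. \done

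\subsection*{Proof of Theorem~\ref{thm:main}}
Recursions~\eqref{eq:mu} and~\eqref{eq:Gamma} use only the user's outcomes and received packets. By induction the user knows $x_{t_k}$, so it can solve~\eqref{eq:z} for $x_k$ whenever $\gamma_{u,k}=1$. The code is lossless.

\textit{Proof of a).} The upper bound is Proposition~\ref{prop:converse}. Let $Z$ consist of $x_{k_0-1}$ and the packets intercepted up to time $k$. These do not include $z_{k_0}$, so $\xi_k$ is independent of $Z$ by Lemma~\ref{lem:indep}. Lemmas~\ref{lem:gauss} and~\ref{lem:approx} give
\[
P_k\succeq\Cov(x_k\mid Z)=\Cov(d_{k|k_0-1}\mid Z)\succeq\Pop_{k|k_0-1}-\epsilon_kI .
\]

\textit{Proof of b).} Fix an outcome sequence with a critical time, and let $W_N=\sum_{l=0}^{N-1}A^lQ(A')^l$. By a), for $k>k_0$,
\begin{equation}\label{eq:sandwich}
W_{k-k_0}-\epsilon_kI\preceq P_k\preceq\Pop_k=W_k+A^k\Sigma_0(A')^k .
\end{equation}
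The stable diagonal blocks of the two outer matrices converge to the same limit, namely $\sum_{l\ge0}A_s^lQ_s(A_s')^l$, where $Q_s$ is the stable block of $Q$. This proves (iii).

For $i\le n_u$, let $c$ be the $i$th unit vector of $\R^{n_u}$. Then
\[
[W_N]_{ii}\ge\lambda_{\min}(Q)\sum_{l=0}^{N-1}\|(A_u')^lc\|^2 .
\]
The vectors whose orbit under $A_u'$ tends to zero form an invariant subspace on which all eigenvalues have modulus less than one. That subspace is $\{0\}$, so the series diverges (see also~\cite[Lemma~2]{hu}). This proves (ii).

\textit{Proof of c).} For $N\ge1$ let $\alpha_N=\det W_{N+1}/\det W_N\ge1$. For system~\eqref{eq:sys} started with $\Sigma_0=Q$, we have $\Cov(x_N)=W_{N+1}$ and $\Cov(x_N\mid x_0)=W_N$. So $\frac12\log\alpha_N$ is the mutual information between $x_0$ and $x_N$ in that Markov chain. By the data processing inequality, $\alpha_N$ is nonincreasing, with a limit $\alpha\ge1$. Thus $\det W_{N+1}\ge\alpha^N\det Q$. When $\rho(A)\le1$ the entries of $W_N$ grow at most polynomially, so $\alpha=1$.

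The eigenvalues of $W_N^{-1}W_{N+1}$ are at least one and have product $\alpha_N$. Hence $W_{N+1}\preceq\alpha_NW_N$. Choose $\beta$ with $\Sigma_0\preceq\beta Q$, so that $A^k\Sigma_0(A')^k\preceq\beta(W_{k+1}-W_k)$. For $k>k_0$, \eqref{eq:sandwich} now gives
\[
\Bigl(1-\frac{\epsilon_k}{\lambda_{\min}(Q)}\Bigr)W_{k-k_0}\preceq P_k\preceq\Pop_k\preceq\bigl(1+\beta(\alpha_k-1)\bigr)\,\alpha_{k-k_0}^{\,k_0}\,W_{k-k_0}.
\]
Both scalar factors tend to one. \done

\subsection*{Proof of Theorem~\ref{thm:all}}
A user that knows $x_{t_k}$ and $w_{t_k}$ can compute $\nu_k$ and then recover $x_k$ and $w_k$ from $z_k$. By induction the code is lossless.

Let $k_0<j\le k$ and $t=t_j$. Then $t\ge k_0$, and $z_j$ is a linear function of $w_t,\dots,w_j$. We have
\[
\Cov(d_{j|t},x_j)=\Pop_{j|t},\qquad \Cov(w_j,x_j)=Q_j,\qquad
\Cov(\nu_j,x_j)=(A')^{-(j-t)}Q_t^{-1}Q_t(A')^{j-t}=I .
\]
So $\Cov(z_j,x_j)=0$ by~\eqref{eq:ext}. Since $x_k=A^{k-j}x_j+d_{k|j}$, also $\Cov(z_j,x_k)=0$.

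Let $Y$ and $Z$ collect the packets intercepted before $k_0$ and in $(k_0,k]$, respectively. Then $Y$ is a function of $w_{0:\sigma}$, and $Z$ is a function of $w_{k_0:k}$. Hence $Z$ is uncorrelated with both $Y$ and $x_k$, and so is independent of the pair $(x_k,Y)$. The conditional law of $x_k$ given $(Y,Z)$ is therefore its law given $Y$. In $x_k=A^{k-\sigma}x_\sigma+d_{k|\sigma}$, the first term is a function of $Y$ by Proposition~\ref{prop:converse}, and the second is independent of $Y$. Both formulas follow. \done

\subsection*{Proof of Theorem~\ref{thm:nec}}
By Proposition~\ref{prop:converse}, a lossless linear code satisfies
\[
P_k=\Cov(d_{k|\sigma}\mid\I_k)=\Pop_{k|\sigma}-\Cov(\E\{d_{k|\sigma}\mid\I_k\}).
\]
Consequently, for $k\ge k_0$,
\begin{equation}\label{eq:orth}
P_k\succeq\Pop_{k|\sigma}\ \text{ and }\ \gamma_k=1\quad\Longrightarrow\quad\Cov(z_k,d_{k|\sigma})=0 .
\end{equation}
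The packets do not depend on the eavesdropper's outcomes. For a fixed history of the user, we may thus apply~\eqref{eq:orth} to several eavesdroppers. Note also that the user's decoder is linear, since it is a Gaussian conditional mean.

\textit{Proof of a).} Take $\gamma_{u,0:1}=(1,1)$ and $\gamma_{0:1}=(0,1)$. Then $k_0=0$ and $\sigma=-1$, so $\Cov(z_1,x_1)=0$ by~\eqref{eq:orth}. Suppose that $c'A=0$ with $c\ne0$. Then $c'x_1=c'w_1$ is also uncorrelated with $z_0$. It is thus independent of $(z_0,z_1)$, and by losslessness it is a function of $(z_0,z_1)$. This contradicts $c'Qc>0$.

\textit{Proof of b).} By a), $A$ is invertible. Let $z_k^*$ denote the packets of the adjoint code. By~\eqref{eq:z} and~\eqref{eq:mu}, $z_k^*-x_k$ is a linear function of the states at the user's reception times before $k$. Fix $\gamma_{u,0:k-1}$, with reception times $\tau_1<\dots<\tau_m$, and assume the claim for all earlier packets. The packets $z_{\tau_1},\dots,z_{\tau_m}$ are then linear in $x_{\tau_1},\dots,x_{\tau_m}$. Losslessness with $\gamma_{u,k}=1$ gives a square matrix $M$ such that $x_k-Mz_k$ is linear in these states. Taking covariances with $w_k$ yields $Q_k=M\Cov(z_k,w_k)$, so $M$ is invertible. For some matrices $F_i$ we also have
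\begin{equation}\label{eq:diff}
Mz_k-z_k^*=\sum_{i=1}^mF_ix_{\tau_i}.
\end{equation}
Suppose that some $F_i$ is nonzero, and take the largest such $i$. For the eavesdropper who misses only packet $\tau_i$, we have $k_0=\tau_i$ and $\sigma=\tau_i-1$. By~\eqref{eq:orth}, applied to both codes, the left side of~\eqref{eq:diff} is uncorrelated with $d_{k|\tau_i-1}$. The covariance of the right side with this vector is $F_iQ_{\tau_i}(A')^{k-\tau_i}\ne0$, a contradiction. Hence $z_k=M^{-1}z_k^*$.

\textit{Proof of c).} If $M$ is the coefficient of $z_k$ in the decoder of $x_k$, then $Q_k=M\Cov(z_k,w_k)$, because earlier packets are independent of $w_k$. So $p_k\ge n$.

Now fix a history with $\gamma_{u,k-1}=0$ and continue it with $\gamma_{u,k}=\gamma_{u,k+1}=1$. For $s\in\{k-2,k-1\}$, consider the eavesdropper who intercepts exactly the packets $0,\dots,s$ and $k+1$. In both cases $k_0=k$ and $\sigma=s$. By~\eqref{eq:orth}, $z_{k+1}$ is uncorrelated with $d_{k+1|k-1}$ and with $d_{k+1|k-2}=d_{k+1|k-1}+A^2w_{k-1}$. Since $A$ is invertible, $z_{k+1}$ is uncorrelated with
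\[
g=\begin{bmatrix}w_{k-1}\\ Aw_k+w_{k+1}\end{bmatrix}.
\]
The packets sent up to time $k-2$ are uncorrelated with $g$ as well. The user recovers $x_k$ and $x_{k+1}$, hence also the stacked vector $h=(x_k,w_{k+1})$, as a linear function of those packets, $z_k$ and $z_{k+1}$. If $\tilde M$ is the coefficient of $z_k$ in this function, then
\[
\tilde M\Cov(z_k,g)=\Cov(h,g)=\begin{bmatrix}AQ_{k-1}&QA'\\0&Q\end{bmatrix}.
\]
The right side has rank $2n$, so $p_k\ge2n$. \done

\subsection*{Proof of Theorem~\ref{thm:out}}
Fix an outcome sequence and put $\bar x_{-1}=0$.

\textit{Part A: converse.} The argument of Proposition~\ref{prop:converse} shows that the eavesdropper knows $\bar x_\sigma$. It applies because the plant up to time $\sigma$ does not depend on $\gamma_{u,\sigma}$. She can thus form $\Phi_{k,\sigma}\bar x_\sigma=\E\{x_k\mid y_{0:\sigma}\}$, whose error covariance is $\Pop_{k|\sigma}$. This proves~\eqref{eq:converse} and, for linear codes, the first inequality in~\eqref{eq:out}.

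\textit{Part B: construction.} Let $\bar w_k=\bar x_k-A_k\bar x_{k-1}$, with covariance $\bar Q_k$. It equals $\E\{x_k\mid y_{0:k}\}-\E\{x_k\mid y_{0:k-1}\}$, so it is a linear function of $y_{0:k}$ and is independent of $y_{0:k-1}$. The sensor draws independent standard Gaussian vectors $\eta_k\in\R^n$. In this proof we redefine $B_k$, $V_k$, $\Gamma_k$ and $\nu_k$, starting with
\[
\omega_k=\bar w_k+\delta_k\eta_k,\quad S_k=\bar Q_k+\delta_k^2I,\quad B_k=A_k+\delta_kI,\quad V_k=B_kV_{k-1}B_k'+S_k,\quad V_{-1}=0 .
\]
Choose $\delta_k>0$, by a public rule, so that $B_k$ is invertible and
\begin{equation}\label{eq:delta2}
2^{k+1}\delta_k^2(1+\|V_{k-1}\|)\le\epsilon_k .
\end{equation}
Every sufficiently small $\delta_k$ qualifies, and the choice depends only on $\gamma_{u,0:k-1}$. The vectors $\omega_k$ are independent, with covariances $S_k\succ0$. Let $\Psi_{k,j}=B_k\cdots B_{j+1}$ and $\Psi_{k,k}=I$. With $t=t_k$, the sensor sends
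\begin{equation}\label{eq:gencode}
z_k=\begin{bmatrix}\bar x_k-\Phi_{k,t}\bar x_t\\ \omega_k\end{bmatrix}-\begin{bmatrix}\Gamma_k\\ S_k\end{bmatrix}\nu_k,\qquad
\Gamma_k=\sum_{i=t+1}^k\Phi_{k,i}\bar Q_i\Psi_{k,i}',\qquad
\nu_k=(\Psi_{k,t}')^{-1}S_t^{-1}\omega_t,
\end{equation}
where $\nu_k=0$ if $t=-1$. A user that knows $(\bar x_t,\omega_t)$ recovers $(\bar x_k,\omega_k)$ from $z_k$, so the code is lossless.

\textit{Part C: independence.} Put
\[
\zeta_k=\sum_{i=k_0}^k\Psi_{k,i}\omega_i,\qquad X_k=\sum_{i=k_0}^k\Phi_{k,i}\bar w_i,
\]
with $\zeta_{k_0-1}=X_{k_0-1}=0$. Let $k_0<j\le k$ and $t=t_j\ge k_0$. Since $\bar x_j-\Phi_{j,t}\bar x_t=\sum_{i=t+1}^j\Phi_{j,i}\bar w_i$, we have
\[
\Cov(\bar x_j-\Phi_{j,t}\bar x_t,\zeta_j)=\Gamma_j,\qquad\Cov(\omega_j,\zeta_j)=S_j,\qquad\Cov(\nu_j,\zeta_j)=I .
\]
Thus $\Cov(z_j,\zeta_k)=\Cov(z_j,\zeta_j)\Psi_{k,j}'=0$, and $Z=(z_j)_{k_0<j\le k}$ is independent of $\zeta_k$. Moreover, $Z$ is a function of $(\bar w_i,\eta_i)_{k_0\le i\le k}$. It is therefore independent of $Y=(y_{0:\sigma},\eta_{0:\sigma})$, of $\bar x_{k_0-1}$, and of the filtering error $x_k-\bar x_k$. As $\bar x_k=\Phi_{k,k_0-1}\bar x_{k_0-1}+X_k$, it follows that $\E\{x_k\mid Z\}=\E\{X_k\mid Z\}$.

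Every packet intercepted up to time $k$ is a function of $(Y,Z)$. The independence of $Y$ and $Z$ and Lemma~\ref{lem:gauss} give
\begin{equation}\label{eq:genbound}
P_k\succeq\Cov(x_k\mid Y,Z)=\Cov(x_k\mid Y)-\Cov(\E\{X_k\mid Z\})\succeq\Pop_{k|\sigma}-\Cov(\zeta_k-X_k).
\end{equation}

\textit{Part D: error bound.} The difference $e_k=\zeta_k-X_k$ satisfies $e_k=A_ke_{k-1}+\delta_k(\zeta_{k-1}+\eta_k)$. Hence
\[
e_k=\sum_{j=k_0}^k\delta_j\Phi_{k,j}(\zeta_{j-1}+\eta_j),\qquad \Cov(\zeta_{j-1}+\eta_j)\preceq V_{j-1}+I .
\]
Since $\sum_{j\ge0}2^{-j-1}=1$, the Cauchy--Schwarz inequality gives $\Cov(\sum_ju_j)\preceq\sum_j2^{j+1}\Cov(u_j)$ for any finitely many random vectors $u_j$. With~\eqref{eq:delta2} we obtain $\Cov(e_k)\preceq\sum_{j=k_0}^k\epsilon_j\Phi_{k,j}\Phi_{k,j}'$. Together with~\eqref{eq:genbound}, this proves~\eqref{eq:out}.

\textit{Part E: consequences.} The noises $w_{k_0},\dots,w_k$ are independent of $(x_{k_0-1},y_{0:\sigma})$, so
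\[
\Pop_{k|\sigma}\succeq\sum_{j=k_0}^k\Phi_{k,j}Q_j\Phi_{k,j}' .
\]
If $\epsilon_jI\preceq\epsilon Q_j$ for all $j$, the right side of~\eqref{eq:out} is thus at most $\epsilon\Pop_{k|\sigma}$. For the dynamics~\eqref{eq:sys} we have $W_{k-k_0}\preceq\Pop_{k|\sigma}\preceq\Pop_k$. Hence $P_k\succeq(1-\epsilon)W_{k-k_0}$, and (ii) follows as in Theorem~\ref{thm:main}. The stable block of $\Pop_k-\Pop_{k|\sigma}$ tends to zero, as it does for $\Pop_k-W_{k-k_0}$. The stable block of the right side of~\eqref{eq:out} has norm at most $\sum_{j=0}^k\epsilon_j\|A_s^{k-j}\|^2$. This tends to zero when $\epsilon_j\to0$, which proves (iii). \done

\subsection*{Proof of Lemma~\ref{lem:indep}}
Let $\Psi_{k,i}=B_k\cdots B_{i+1}$ and $\Psi_{k,k}=I$, with $B_k$ as in Section~\ref{sec:code}. Solving~\eqref{eq:xi} and~\eqref{eq:Gamma} gives
\begin{equation}\label{eq:sums}
\xi_j=\sum_{i=k_0}^j\Psi_{j,i}w_i,\qquad \Gamma_j=\sum_{i=t_j+1}^jA^{j-i}Q_i\Psi_{j,i}' .
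\end{equation}
Set $\kappa_j=\mu_j+\gamma_{u,j}Q_j^{-1}z_j$, so that $\mu_{j+1}=(B_{j+1}')^{-1}\kappa_j$. The vectors $z_j$, $\kappa_j$ and $\mu_{j+1}$ are linear functions of $w_{0:j}$. We show by induction that
\begin{equation}\label{eq:inv}
\Cov(\kappa_j,\xi_j)=I\quad(j\ge k_0),\qquad \Cov(z_j,\xi_j)=0\quad(j>k_0).
\end{equation}
Since $\gamma_{u,k_0}=1$, the vector $\kappa_{k_0}$ equals $Q_{k_0}^{-1}w_{k_0}$ plus a function of $w_{0:k_0-1}$. So $\Cov(\kappa_{k_0},\xi_{k_0})=I$.

Let $j>k_0$ and assume that $\Cov(\kappa_{j-1},\xi_{j-1})=I$. As $w_j$ is independent of $\kappa_{j-1}$,
\[
\Cov(\mu_j,\xi_j)=(B_j')^{-1}\Cov(\kappa_{j-1},\xi_{j-1})B_j'=I .
\]
Because $t_j\ge k_0$, equations~\eqref{eq:open} and~\eqref{eq:sums} give $\Cov(d_{j|t_j},\xi_j)=\Gamma_j$. By~\eqref{eq:z}, $\Cov(z_j,\xi_j)=\Gamma_j-\Gamma_j=0$. It follows that $\Cov(\kappa_j,\xi_j)=I$ for either value of $\gamma_{u,j}$. This proves~\eqref{eq:inv}.

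For $k_0<j\le k$ we now have $\Cov(z_j,\xi_k)=\Cov(z_j,\xi_j)\Psi_{k,j}'=0$. The state $x_{k_0-1}$ and the packets sent before $k_0$ are functions of $w_{0:k_0-1}$, so they too are uncorrelated with $\xi_k$. Joint Gaussianity gives the claimed independence. \done

\subsection*{Proof of Lemma~\ref{lem:approx}}
For invertible $A$ the difference is zero. Otherwise let $e_k=\xi_k-d_{k|k_0-1}$. Then $e_{k_0}=0$ and $e_k=Ae_{k-1}+\delta_k\Pi\xi_{k-1}$, so
\[
e_k=\sum_{j=k_0+1}^k\delta_jA^{k-j}\Pi\xi_{j-1}.
\]
Since $A^n\Pi=0$, only the terms with $k-j\le n-1$ remain, and there are at most $n$ of them. By~\eqref{eq:B} and~\eqref{eq:sums},
\[
\Cov(\xi_{j-1})\preceq\sum_{i=0}^{j-1}\Psi_{j-1,i}Q_i\Psi_{j-1,i}'=V_{j-1}.
\]
Condition~\eqref{eq:delta} at time $j$, with $l=k-j$, therefore bounds the mean square of each remaining term by $\epsilon_k/n^2$. The triangle inequality in $L^2$ gives $\E\|e_k\|^2\le\epsilon_k$, and hence $\Cov(e_k)\preceq\epsilon_kI$. \done

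\end{document}
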